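# A Monotonicity Proof of the Oracle Inequality for Super Learning of a Continuous Treatment Rule, with Inference for its Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Laan and Luedtke (2016) choose among estimators of an optimal continuous treatment rule by minimizing a cross-validated targeted maximum likelihood estimator (CV-TMLE) of a kernel-smoothed risk. We give a short proof of their oracle inequality for this super-learner. The difficulty is that the targeting step reuses the validation data. We observe that the loss is a sum of two functions that are monotone in the targeting parameter, even when the kernel takes negative values. The supremum over that parameter then reduces to the maximum of a random walk. The proof needs no entropy bound, chaining, discretization or earlier oracle inequality. It also removes the $\log n$ from the remainder and gives an explicit constant. The same argument yields asymptotic normality of the CV-TMLE when the estimated rule converges faster than the bandwidth. An example shows that normality can fail otherwise.

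**Keywords**: Continuous treatment, cross-validation, individualized treatment, Lévy's inequality, oracle inequality, super-learning, targeted maximum likelihood estimation

# 1 Introduction

A rule for assigning a continuous treatment can be learned by fitting many candidates and keeping the one with the smallest cross-validated risk. Van der Laan and Luedtke (2016), henceforth VL, estimate this risk with a CV-TMLE. We take their main theorem to be the oracle inequality for the resulting super-learner: their Theorem 6, together with its smoothed version, Theorem 4. We prove both with a sharper remainder. We also treat their other principal result, asymptotic normality (their Theorems 1 and 2), whose statement needs a correction.

For the oracle inequality VL refer to van der Laan and Dudoit (2003) and van der Vaart et al. (2006). As VL point out in their Appendix, the CV-TMLE needs a further empirical process argument, because its fluctuation parameter depends on the validation sample. They omit that argument and allow a $\log n$ for it. The closest earlier oracle result for a CV-TMLE selector is due to Díaz and van der Laan (2013). In the asymptotic theory of the CV-TMLE, the fluctuation is controlled through the entropy of the submodel (Zheng and van der Laan, 2010; Levy, 2018). For related work on kernel-smoothed causal parameters, see Bibaut and van der Laan (2017), Kallus and Zhou (2018) and Ai et al. (2024).

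Our contribution is to use the ordering of the submodel in place of its entropy. The probabilistic tools are classical. Symmetrizing, sorting and applying Lévy's inequality is a standard approach to weighted empirical distribution functions (see, e.g., Marcus and Zinn, 1984). Monotone processes can also be handled by bracketing (van der Vaart and Wellner, 1996, Example 2.11.16), so we claim no novelty for the statement of Lemma 1.

# 2 Formulation of the Estimation Problem

**Observed data:** Let $O_1,\ldots,O_n$ be independent copies of $O=(X,A,Y)\sim P_0$, with covariates $X$, treatment $A\in[0,1]$ and outcome $Y\in[0,1]$. A random split $B_n$, independent of the data, takes finitely many values. It defines training and validation empirical distributions $P^0_{n,B_n}$ and $P^1_{n,B_n}$. Each validation sample has at least $np$ points.

**Statistical model:** Write $\bar Q_0(a,x)=E_0(Y\mid A=a,X=x)$. The conditional distribution $G_0$ of $A$ given $X$ has a density $g_0\ge\gamma>0$, so that $\gamma\le1$. For $J\ge1$, we write $P_0\in\mathcal M(J)$ if $a\mapsto\bar Q_0(a,x)$ is $J$ times continuously differentiable and $\|\bar Q_0^{(J)}\|_\infty<\infty$.

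**Target parameters:** Let $k$ be a kernel supported in $[-1,1]$ with $\int k=1$ and $|k|\le\kappa$. Whenever $\mathcal M(J)$ is assumed, we also require $\int y^jk(y)dy=0$ for $1\le j<J$. For $0<\epsilon\le1/2$, put $k_{t,\epsilon}(a)=\epsilon^{-1}k((a-t)/\epsilon)$. The risk and the $\epsilon$-risk of a rule $f$ are

$$V_0(f)=E_0\bar Q_0(f(X),X),\qquad V_0(f,\epsilon)=E_0\int k_{f(X),\epsilon}(a)\bar Q_0(a,X)\,da.$$

As is implicit in VL, the kernel windows lie inside $[0,1]$. The remark in Section 4.2 covers rules near the boundary.

Let $f_0$ and $f_{0,\epsilon}$ minimize these two risks, and set

$$d_0(f,f_0)=V_0(f)-V_0(f_0),\qquad d_{0,\epsilon}(f,f_{0,\epsilon})=V_0(f,\epsilon)-V_0(f_{0,\epsilon},\epsilon).$$

For an estimator $\hat f$, write $f_{n,B_n}=\hat f(P^0_{n,B_n})$, $V_0(\hat f)=E_{B_n}V_0(f_{n,B_n})$ and $V_0(\hat f,\epsilon)=E_{B_n}V_0(f_{n,B_n},\epsilon)$. Both $P_0$ and $E_0$ integrate over a new observation, with all fitted objects held fixed.

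## 2.1 Organization of article

Section 3 defines the CV-TMLE and proves the one lemma we need. Section 4 deduces the oracle inequality, which completes the proof of the main theorem. Section 5 applies the lemma to inference, and Section 6 is a discussion. The Appendix contains the counterexample.

# 3 Monotonicity of the CV-TMLE submodel

## 3.1 Defining the CV-TMLE

For each split, fit on the training sample a rule $f_{n,B_n}$, a regression $\bar Q_{n,B_n}$ with values in $(0,1)$, and a density $g_{n,B_n}\ge\gamma$. Suppressing the split, write

$$K(a,x)=k_{f_{n,B_n}(x),\epsilon}(a),\qquad H=K/g_{n,B_n},\qquad \operatorname{logit}\bar Q_{n,\delta}=\operatorname{logit}\bar Q_{n,B_n}+\delta H.$$

At $\delta=\pm\infty$ we take pointwise limits. Note that $|K|\le\kappa/\epsilon$ and $\int|K|\,da\le2\kappa$.

The doubly robust loss is $u_\delta+v_\delta$, where

$$u_\delta(O)=H(A,X)\{Y-\bar Q_{n,\delta}(A,X)\},\qquad v_\delta(O)=\int K(a,X)\bar Q_{n,\delta}(a,X)\,da.$$

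Whatever the sign of $K$,

$$\frac{\partial}{\partial\delta}\,K\bar Q_{n,\delta}=\frac{K^2}{g_{n,B_n}}\,\bar Q_{n,\delta}(1-\bar Q_{n,\delta})\ge0.\tag{1}$$

Hence *$u_\delta$ is pointwise nonincreasing in $\delta$, and $v_\delta$ is pointwise nondecreasing.*

The derivative of the cross-validated log-likelihood is $E_{B_n}P^1_{n,B_n}u_\delta$. It is continuous and nonincreasing, and $u_{-\infty}\ge0\ge u_{+\infty}$. So a maximizer $\delta_n\in[-\infty,\infty]$ exists and solves $E_{B_n}P^1_{n,B_n}u_{\delta_n}=0$. The targeted regression is $\bar Q^*_{n,B_n}=\bar Q_{n,\delta_n}$, and the CV-TMLE is

$$V_n^*(\hat f,\epsilon)=E_{B_n}P^1_{n,B_n}v_{\delta_n}=E_{B_n}P^1_{n,B_n}(u_{\delta_n}+v_{\delta_n}).$$

Since $P_0u_\delta=E_0\int K(g_0/g_{n,B_n})(\bar Q_0-\bar Q_{n,\delta})\,da$, we have the usual identity

$$V_n^*(\hat f,\epsilon)-V_0(\hat f,\epsilon)=E_{B_n}\left\{(P^1_{n,B_n}-P_0)(u_{\delta_n}+v_{\delta_n})+R_{n,B_n}\right\},\tag{2}$$

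where

$$R_{n,B_n}=E_0\int K\,\frac{g_{n,B_n}-g_0}{g_{n,B_n}}\,(\bar Q^*_{n,B_n}-\bar Q_0)\,da.$$

## 3.2 A maximal inequality for monotone families

We use two elementary facts (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Proposition A.1.2).

- *Symmetrization.* Let $O_i\sim P$ be i.i.d., let $\xi_i$ be independent fair signs, and let $\Phi$ be convex and nondecreasing. For a finite family of bounded functions $\phi$,
$$E\Phi\Big(\max_\phi\Big|\sum_i\{\phi(O_i)-P\phi\}\Big|\Big)\le E\Phi\Big(2\max_\phi\Big|\sum_i\xi_i\phi(O_i)\Big|\Big).$$
- *Lévy's inequality.* The partial sums $S_j$ of independent symmetric variables satisfy $\Pr(\max_{j\le N}|S_j|>x)\le2\Pr(|S_N|>x)$.

**Lemma 1** *Let $P_N$ be the empirical distribution of $N$ independent draws from $P$. For $m=1,\ldots,M$, let $\{\phi_{m,\delta}:\delta\in I_m\}$, with $I_m\subset[-\infty,\infty]$, be a family of functions that is pointwise continuous and nondecreasing in $\delta$. Suppose $|\phi_{m,\delta}|\le b$ and $P\phi_{m,\delta}^2\le s^2$ for all $m$ and $\delta$. Then, with $\ell=\log(4M)/N$,*

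$$E\max_m\sup_{\delta\in I_m}|(P_N-P)\phi_{m,\delta}|\le17s\sqrt\ell+6b\ell.$$

*By a change of sign, the same holds for nonincreasing families.*

**Proof:** By continuity and monotone convergence we may take each $I_m$ finite. Fix $m$ and drop it from $\phi$. Let $F=\max_\delta|\phi_\delta|$. This maximum is attained at the first or the last index, so $F\le b$ and $PF^2\le2s^2$.

Let $U_i$ be independent and uniform on $[-1,1]$. Put $\chi_{i,\delta}=1$ if $U_iF(O_i)\le\phi_\delta(O_i)$, and $\chi_{i,\delta}=-1$ otherwise. Averaging $F(O_i)\chi_{i,\delta}$ over $U_i$ gives $\phi_\delta(O_i)$. So, for $Z_m=N\max_\delta|(P_N-P)\phi_\delta|$ and $\lambda>0$, symmetrization and Jensen's inequality give

$$E\cosh(\lambda Z_m)\le E\cosh\Big(2\lambda\max_\delta\Big|\sum_i\xi_iF(O_i)\chi_{i,\delta}\Big|\Big).$$

Condition on all $(O_i,U_i)$. The sets $\{i:\chi_{i,\delta}=1\}$ increase with $\delta$, so we can order the indices to make each of them an initial segment. Let $S_0=0,S_1,\ldots,S_N$ be the partial sums of $\xi_iF(O_i)$ in this order. Each sum in the last display equals $2S_j-S_N$ for some $j$, so its absolute value is at most $3\max_j|S_j|$.

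Apply Lévy's inequality conditionally, and then use $\cosh x\le1+x^2$ for $|x|\le1$. If $6\lambda b\le1$, this gives

$$E\cosh(\lambda Z_m)\le2E\cosh(6\lambda S_N)=2\{P\cosh(6\lambda F)\}^N\le2e^{72N\lambda^2s^2}.$$

Therefore $\exp(\lambda E\max_mZ_m)\le\sum_mEe^{\lambda Z_m}\le4Me^{72N\lambda^2s^2}$. That is, $E\max_mZ_m/N\le\ell/\lambda+72\lambda s^2$. Take $1/\lambda=6b+9s/\sqrt\ell$. □

# 4 Oracle inequality for super-learner

Given candidates $\hat f_1,\ldots,\hat f_{M_n}$, the CV-TMLE selector is $m_n=\arg\min_mV_n^*(\hat f_m,\epsilon)$. Each candidate has its own $\delta_n$. The augmented inverse weighted (CV-AIPTW) selector replaces the loss $u_{\delta_n}+v_{\delta_n}$ by $u_0+v_0$. The inverse weighted (CV-IPTW) selector replaces it by $HY$. Below, $E$ averages over both the data and $B_n$.

## 4.1 Oracle inequality for $\epsilon$-risk

**Theorem 1** *Suppose $G_0$ is known and $g_{n,B_n}=g_0$. For each of the three selectors,*

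$$Ed_{0,\epsilon}(\hat f_{m_n}(P^0_{n,B_n}),f_{0,\epsilon})\le E\min_mE_{B_n}d_{0,\epsilon}(\hat f_m(P^0_{n,B_n}),f_{0,\epsilon})+\frac{124\kappa}{\gamma}\sqrt{\frac{\log(4M_n)}{n\epsilon p}}.$$

**Proof:** The constant $V_0(f_{0,\epsilon},\epsilon)$ cancels from the two sides. Put $\ell=\log(4M_n)/(np)$. Any two $\epsilon$-risks differ by at most $4\kappa$, so we may assume $\ell\le\epsilon$.

Consider the CV-TMLE selector. Here $R_{n,B_n}=0$, so the definition of $m_n$ and (2) give

$$\begin{aligned}
V_0(\hat f_{m_n},\epsilon)-\min_mV_0(\hat f_m,\epsilon)&\le2\max_m|V_n^*(\hat f_m,\epsilon)-V_0(\hat f_m,\epsilon)|\\
&\le2E_{B_n}\max_m\sup_\delta|(P^1_{n,B_n}-P_0)(u_{m,\delta}+v_{m,\delta})|.
\end{aligned}$$

Fix a split and condition on its training sample. The families $u_{m,\delta}$ and $v_{m,\delta}$ are then nonrandom, and they are monotone by (1). They satisfy

$$|u_{m,\delta}|\le\frac{\kappa}{\gamma\epsilon},\qquad P_0u_{m,\delta}^2\le E_0\int\frac{K^2}{g_0}\,da\le\frac{2\kappa^2}{\gamma\epsilon},\qquad|v_{m,\delta}|\le2\kappa.$$

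So Lemma 1 applies to both, with $b=\kappa/(\gamma\epsilon)$ and $s=b\sqrt{2\epsilon}$. Since $\ell\le\sqrt{\epsilon\ell}$, each of the two expected suprema is at most $31b\sqrt{\epsilon\ell}$. Adding them and multiplying by $2$ gives the claim.

The other two selectors are covered by the same argument with one-element families. □

## 4.2 Oracle inequality for risk

**Theorem 2** *Suppose in addition that $P_0\in\mathcal M(J)$. For each of the three selectors,*

$$\begin{aligned}
Ed_0(\hat f_{m_n}(P^0_{n,B_n}),f_0)\le{}&E\min_mE_{B_n}d_0(\hat f_m(P^0_{n,B_n}),f_0)\\
&+\frac{124\kappa}{\gamma}\sqrt{\frac{\log(4M_n)}{n\epsilon p}}+\frac{4\kappa\|\bar Q_0^{(J)}\|_\infty}{J!}\,\epsilon^J.
\end{aligned}$$

*For $\epsilon=n^{-1/(2J+1)}$, the second line is $O\big(n^{-J/(2J+1)}\sqrt{\log(4M_n)}\big)$.*

**Proof:** By Taylor's theorem and the vanishing moments of $k$, every rule $f$ satisfies

$$V_0(f,\epsilon)-V_0(f)=\frac{\epsilon^J}{J!}\,E_0\int k(y)\,y^J\,\bar Q_0^{(J)}(\zeta,X)\,dy,\tag{3}$$

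where $\zeta=\zeta(y,X)$ is within $\epsilon$ of $f(X)$. The absolute value of (3) is at most $2\kappa\|\bar Q_0^{(J)}\|_\infty\epsilon^J/J!$. Thus $V_0(\hat f_{m_n})-\min_mV_0(\hat f_m)$ exceeds its smoothed counterpart by at most twice this amount. Apply Theorem 1. □

**Remark** Since $\log(4M_n)\le2(\log M_n+\log n)$ for $n\ge2$, these results contain Theorems 4 and 6 of VL. Three points of comparison follow.

- VL write the constant in terms of a bound $M_1$ on the loss. Taking $s=b=M_1$ in Lemma 1 gives that form. However, $M_1$ grows as $\epsilon\to0$, while our constant is free of $\epsilon$, as the rate statement requires.
- The bandwidth $n^{-J/(2J+1)}$ in their Theorem 6 is a misprint for the value $n^{-1/(2J+1)}$ given in their Section 2.1.
- The proofs use only the size, support and moments of $K$. They therefore apply unchanged to rules near $0$ or $1$ if a one-sided kernel is used there.

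# 5 Statistical inference for risk of candidate estimator

Now let $\epsilon=\epsilon_n$ be nonrandom, with $\epsilon\to0$ and $n\epsilon\to\infty$. As in $V$-fold cross-validation, the number of splits and their probabilities are fixed, and $E_{B_n}P^1_{n,B_n}$ gives each observation weight $(1+o(1))/n$, uniformly over observations. Let $\bar Q$ be a fixed function with values in $[0,1]$. Define

$$\|h\|^2=E_0\int|K|h^2\,da,\qquad W_f(O)=\frac{k_{f(X),\epsilon}(A)}{g_0(A\mid X)}\{Y-\bar Q(A,X)\},$$

$$D^*_{f,\epsilon}=W_f+\int k_{f(X),\epsilon}\bar Q\,da-E_0\int k_{f(X),\epsilon}\bar Q\,da,$$

$$\sigma_0^2(f)=\int k^2(y)dy\;E_0\frac{\operatorname{Var}_0(Y\mid A=f(X),X)}{g_0(f(X)\mid X)}.$$

## 5.1 Asymptotic normality for $\epsilon$-risk

**Theorem 3** *Suppose that $g_{n,B_n}=g_0$ or that $\bar Q=\bar Q_0$. Assume that for every split*

$$\sqrt{n\epsilon}\,\|g_{n,B_n}-g_0\|\,\|\bar Q^*_{n,B_n}-\bar Q\|\to_p0,\tag{4}$$

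$$\|g_{n,B_n}-g_0\|+\|\bar Q^*_{n,B_n}-\bar Q\|\to_p0.\tag{5}$$

*Then*

$$V_n^*(\hat f,\epsilon)-V_0(\hat f,\epsilon)=E_{B_n}(P^1_{n,B_n}-P_0)W_{f_{n,B_n}}+o_P((n\epsilon)^{-1/2}).$$

*Assume also that, for a fixed rule $f$ and every split,*

$$\epsilon P_0\{D^*_{f_{n,B_n},\epsilon}\}^2\to_p\sigma_0^2(f),\tag{6}$$

$$E_0\min\{1,|f_{n,B_n}(X)-f(X)|/\epsilon\}\to_p0.\tag{7}$$

*Then $\sqrt{n\epsilon}\{V_n^*(\hat f,\epsilon)-V_0(\hat f,\epsilon)\}\Rightarrow N(0,\sigma_0^2(f))$. If $\sigma_n\to_p\sigma_0(f)>0$, the interval $V_n^*(\hat f,\epsilon)\pm1.96\,\sigma_n/\sqrt{n\epsilon}$ has asymptotic coverage $0.95$.*

Conditions (4)–(6) are those of VL, with a weaker norm and without the logarithmic factor in (5). As in their proof, (5) refers to the targeted regression.

VL call $f$ the limit of $\hat f$ without giving a mode of convergence. Condition (7) supplies one, and it holds trivially for a fixed rule. If "limit" means only uniform convergence, their Theorems 1 and 2 are false, as the Appendix shows.

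**Proof:** Fix a split and consider the three terms in (2). By Cauchy–Schwarz and (4), $R_{n,B_n}=o_P((n\epsilon)^{-1/2})$. By Lemma 1 with $s=b=2\kappa$, the term in $v_{\delta_n}$ is $O_P(n^{-1/2})$.

For the remaining term, put $H_0=K/g_0$ and consider the nonincreasing family

$$\phi_\delta=u_\delta-W_{f_{n,B_n}}=(H-H_0)(Y-\bar Q_{n,\delta})+H_0(\bar Q-\bar Q_{n,\delta}).$$

It is bounded by $2\kappa/(\gamma\epsilon)$, and by (5),

$$\epsilon P_0\phi_{\delta_n}^2\le2\kappa\gamma^{-3}\left\{\|g_{n,B_n}-g_0\|^2+\|\bar Q^*_{n,B_n}-\bar Q\|^2\right\}\to_p0.$$

For $\eta>0$, the set $I=\{\delta:\epsilon P_0\phi_\delta^2\le\eta^2\}$ therefore contains $\delta_n$ with probability tending to one. This set depends only on the training sample. Lemma 1, applied conditionally, gives

$$\sqrt{n\epsilon}\,E\sup_{\delta\in I}|(P^1_{n,B_n}-P_0)\phi_\delta|\le C\{\eta+(n\epsilon)^{-1/2}\},$$

where $C=C(\kappa,\gamma,p)$ and an empty supremum is zero. Since $\eta$ is arbitrary, Markov's inequality proves the expansion.

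Next put $\Delta=(f_{n,B_n}-f)/\epsilon$. By (7) and the continuity of translation in $L^2(\mathbb R)$,

$$\epsilon P_0(W_{f_{n,B_n}}-W_f)^2\le\gamma^{-1}E_0\int\{k(y-\Delta(X))-k(y)\}^2dy\to_p0.$$

By Chebyshev's inequality given the training sample, we may replace $W_{f_{n,B_n}}$ by $W_f$ in the expansion. We also have $|D^*_{f_{n,B_n},\epsilon}-W_{f_{n,B_n}}|\le4\kappa$ and $|P_0W_f|\le2\kappa$. So (6) and the last display give $\epsilon\operatorname{Var}_0W_f\to\sigma_0^2(f)$.

Thus $\sqrt{n\epsilon}\,E_{B_n}(P^1_{n,B_n}-P_0)W_f$ is a sum of $n$ independent centered variables. They are uniformly $O((n\epsilon)^{-1/2})$, and their total variance tends to $\sigma_0^2(f)$. Lindeberg's theorem and Slutsky's lemma finish the proof. □

**Remark** When $\bar Q=\bar Q_0$, it suffices to assume (5) for the initial regression. In that case $P_0H^2=O_P(1/\epsilon)$, so Lemma 1 and the score equation give $E_{B_n}P_0u_{\delta_n}=o_P(1)$. Consistency of the two initial fits turns this into

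$$E_{B_n}E_0\int K(\bar Q^*_{n,B_n}-\bar Q_{n,B_n})\,da=o_P(1).$$

By (1), the integrand has the sign of $\delta_n$ wherever it is nonzero. So the absolute value of the left side is at least $E_{B_n}\|\bar Q^*_{n,B_n}-\bar Q_{n,B_n}\|^2$, and (5) follows.

## 5.2 Asymptotic normality for risk

**Theorem 4** *Assume all the conditions of Theorem 3, that $P_0\in\mathcal M(J)$, and that $\sqrt{n\epsilon}\,\epsilon^J\to c\in[0,\infty)$. Let $B_0(f,J)=\int y^Jk(y)dy\;E_0\bar Q_0^{(J)}(f(X),X)/J!$. Then*

$$\sqrt{n\epsilon}\{V_n^*(\hat f,\epsilon)-V_0(\hat f)\}\Rightarrow N(cB_0(f,J),\sigma_0^2(f)).$$

**Proof:** Apply (3) to $f_{n,B_n}$. By (7), continuity of $\bar Q_0^{(J)}$ in $a$ and bounded convergence, $\epsilon^{-J}\{V_0(\hat f,\epsilon)-V_0(\hat f)\}\to_pB_0(f,J)$. Combine this with Theorem 3. □

The bandwidth $n^{-1/(2J+1)}$ gives $c=1$, and undersmoothing gives $c=0$. If the smoothness is only $J_0\le J$, the theorem applies with $J_0$ and the same kernel.

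# 6 Discussion

Once (1) is observed, the CV-TMLE selector can be analyzed like a selector with a fixed loss. The oracle proof uses nothing about $\delta_n$ beyond the score equation. In particular, $\delta_n$ need not converge or stay bounded, and the initial regression need not be consistent or bounded away from $0$ and $1$. No comparison of $f_{0,\epsilon}$ with $f_0$ is needed either, since their risks cancel.

The argument relies on a single one-dimensional fluctuation. It does not directly cover multivariate or iterated targeting. We have not treated the data-adaptive bandwidth, the $\delta$-net estimator or the quadratic oracle inequalities of VL.

# Appendix

## A Failure of normality without condition (7)

The following example adapts a known effect of cross-fitting under ties to the kernel setting. Berman et al. (2026, Appendix C) obtain the variance inflation $1+1/\pi$ for two tied treatment arms. See also Fava (2026) and He and Yan (2026).

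Let $X$ be constant, let $A$ be uniform on $[0,1]$, and let $Y$ be an independent Bernoulli$(1/2)$ variable. Use two equal folds, $k=\frac12 1_{[-1,1]}$, $\epsilon=n^{-1/3}$, and the true nuisance functions $g_{n,B_n}=1$ and $\bar Q_{n,B_n}=1/2$. All risks equal $1/2$, and $\sigma_0^2=1/8$.

Fix $\rho\in(0,1]$ and put $a_\pm=1/2\pm\rho\epsilon$. For fold $j=1,2$, let

$$T_{j,\pm}=\frac{2}{\sqrt{n\epsilon}}\sum_{i\in\text{fold }j}1\{|A_i-a_\pm|\le\epsilon\}\,(Y_i-\tfrac12).$$

The rule trained on fold $j$ assigns $a_+$ if $T_{j,+}<T_{j,-}$, and $a_-$ otherwise. Its distance from $f\equiv1/2$ is exactly $\rho\epsilon$, so it converges uniformly.

The covariate $H$ is constant on the selected windows. Hence $V_n^*$ is the pooled mean of the validation outcomes in those windows, of which there are $2n\epsilon(1+o_P(1))$. In particular, $t_n=V_n^*-1/2=O_P(n^{-1/3})$.

Conditions (4) and (6) hold exactly. Condition (5) holds even with VL's factor $\log r(n)^{-1}$, where $r(n)$ is the $L^2(P_0)$ error of the estimated influence curve. This is because $|\bar Q^*_{n,B_n}-\bar Q_0|\le|t_n|$ and $r(n)=|t_n|/\sqrt{2\epsilon}$.

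By the multivariate central limit theorem, $T_{j,\pm}\Rightarrow C_j\pm D_j$ jointly, where $C_j\sim N(0,1-\rho/2)$ and $D_j\sim N(0,\rho/2)$ are all independent. The continuous mapping theorem gives

$$\frac{\sqrt{n\epsilon}\,t_n}{\sigma_0}\Rightarrow\frac{C_1+C_2-D_1\operatorname{sgn}D_2-D_2\operatorname{sgn}D_1}{\sqrt2}.$$

This limit has variance $1+E|D_1D_2|=1+\rho/\pi$, so it is not standard normal. Thus the $o_P(\epsilon)$ convergence in (7) cannot be relaxed to a uniform bound $\rho\epsilon$, however small $\rho$ is.
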